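# A Short Proof of Classification Consistency for the Classifier-Lasso in Linear Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the main result of Su, Shi, and Phillips (2014): uniform classification consistency of the classifier-Lasso (C-Lasso) and the resulting oracle property. The setting is a linear panel with a known, fixed number of groups and interior true parameters, and the estimator is a global minimizer. The core of the proof compares the criterion at the estimator with its value at three other points. Under a subset of the original assumptions, assigning each individual to the nearest estimated center is uniformly consistent. For the rule that requires exact equality with a center, the 2014 statement is false as printed, as a Gaussian example shows. That rule is proved to be uniformly consistent if and only if an explicit bound on the individual scores holds with probability approaching one. In that case C-Lasso equals the oracle estimator with probability approaching one.

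**JEL Classification:** C33, C38, C51

**Key Words:** Classification; Classifier-Lasso; Exact penalty; Oracle property; Panel structure model

## 1 Introduction

Individuals in a panel seldom respond to covariates in the same way, yet a separate regression for each of them gives up the benefit of pooling. Latent group models offer a compromise: the slopes take a few distinct values, and the data decide who shares which value. The theory of such models must show that the groups are recovered and that estimating them costs nothing asymptotically.

Su, Shi, and Phillips (2014, hereafter SSP) address both questions with the C-Lasso, which penalizes each slope by the product of its distances to the unknown group centers. Their main result is uniform classification consistency (their Theorem 2.2), from which they derive the oracle property (their Theorems 2.4 and 2.5). Their proof starts with three preliminary convergence rates. It then expands a first-order condition to control one type of classification error, uses Bayes' rule for the other, and uses subdifferential calculus for the oracle property. The journal version (Su, Shi, and Phillips, 2016) adds nonlinear models, and further extensions include Su and Ju (2018) and Lin, Shi, and Zheng (2026). Numbered references to SSP are to the 2014 text.

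Two other lines of work supply ideas used here. The first studies K-means (Pollard, 1981; Bonhomme and Manresa, 2015). From it comes the argument that a minimizer must place a center near every true center.

The second shows that a nonsmooth penalty can reproduce a constrained estimator exactly, a principle that goes back to Zangwill (1967). Ke, Fan, and Wu (2015) and Ma and Huang (2017) prove that the oracle estimator is a local minimizer under fusion penalties. Teng, Fan, Chiang, and Lim (2026) obtain a local result for a penalty on the distance to the nearest center. The closest precedent is Duan and Wang (2023, Section 4.4), who show that a penalty of the latter kind recovers the clusters and their pooled estimators. I borrow from this literature the comparison with the oracle and the cancellation of its scores within groups. These papers do not treat the product penalty, and none of their results is used below.

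The present paper makes three contributions.

First, it replaces SSP's chain of arguments by three comparisons: with the true parameter, with the estimator after one slope is reset to its true value, and with the oracle. The third gives a single inequality, (A.2), that delivers classification and the oracle property together. No $\sqrt T$ rates, subgradients, or remainder estimates are needed. I know of no shorter proof.

Second, it determines when the theorem is true. SSP give two classification rules, one by exact equality with a center and one by the nearest center. For the nearest-center rule, which their simulations use, the theorem is proved under a subset of their assumptions. For the equality rule, *the printed theorem cannot be proved, because it is false* for part of the permitted range of the tuning parameter. Theorem 2.2(iii) below adds no assumption and gives a necessary and sufficient condition. It therefore covers every case in which SSP's classification theorem holds.

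Third, the proof uses only the quadratic form of the loss. It applies unchanged to penalized GMM (PGMM) under the corresponding uniform conditions.

Section 2 treats penalized least squares (PLS), Section 3 treats PGMM, and Section 4 concludes. All proofs are in Appendices A and B.

NOTATION. The Euclidean or Frobenius norm is $\|\cdot\|$, and $\mu_{\min}$ is the smallest eigenvalue. Limits are taken as $(N,T)\to\infty$ jointly, and "w.p.a.1" means with probability approaching one. The letter $C$ stands for finite nonrandom constants that do not depend on $i$, $N$, or $T$.

## 2 Penalized Least Squares Estimation

### 2.1 The Panel Structure Model and the Estimator

For $i=1,\dots,N$ and $t=1,\dots,T$, let
$$
y_{it}=\beta_i^{0\prime}x_{it}+\mu_i+u_{it},\qquad \beta_i^0=\alpha_k^0\ \text{ for } i\in G_k^0. \tag{2.1}
$$
The sets $G_1^0,\dots,G_{K_0}^0$ partition $\{1,\dots,N\}$. The number $K_0\ge2$ is known and fixed, and the vectors $\alpha_k^0\in\mathbb R^p$ are fixed and distinct. Write $N_k=\#G_k^0$, and let $g(i)$ be the group of individual $i$. A tilde on the data denotes deviation from the individual's time average.

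The C-Lasso estimator $(\hat{\boldsymbol\beta},\hat{\boldsymbol\alpha})$ is any global minimizer of
$$
\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T(\tilde y_{it}-\beta_i'\tilde x_{it})^2+\frac\lambda N\sum_{i=1}^N\prod_{k=1}^{K_0}\|\beta_i-\alpha_k\| \tag{2.2}
$$
over $\alpha_k\in\mathbb R^p$ and $\beta_i\in\mathcal B_i$. Each $\mathcal B_i$ is closed and contains a ball of fixed radius around $\beta_i^0$. Such interiority is implicit in SSP's use of first-order conditions. Compactness is not required.

The *equality rule* (SSP, equation (2.5)) sets
$$
\hat G_k=\{i:\hat\beta_i=\hat\alpha_k\}.
$$
The *nearest-center rule* (SSP, Remark 2) puts $i$ in $\hat G_k^*$ when $\hat\alpha_k$ is the center closest to $\hat\beta_i$, with ties broken arbitrarily.

### 2.2 Preliminary Consistency of the Coefficient Estimates

Define
$$
H_i=\frac1T\sum_{t=1}^T\tilde x_{it}\tilde x_{it}',\qquad s_i=\frac1T\sum_{t=1}^T\tilde x_{it}\tilde u_{it},\qquad \rho=\max_{1\le i\le N}\|s_i\|.
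$$

ASSUMPTION A1. (i) *For some $c>0$, $\min_i\mu_{\min}(H_i)\ge c$ w.p.a.1.*

(ii) *For some $\tau>0$, $\min_kN_k\ge\tau N$ for all large $N$.*

(iii) *$\lambda>0$ and $\lambda\to0$.*

ASSUMPTION A2. $\rho=o_P(\sqrt\lambda)$.

Assumption A1 follows from SSP's A1(ii), (iv), and (v). Assumption A2 follows from their A2(ii) by the union bound. Their A1(i), A1(iii), and A2(i) are not needed.

**Theorem 2.1** *Under Assumptions A1–A2, the estimated centers can be labeled so that, w.p.a.1,*
$$
\epsilon_{NT}\equiv\max_k\|\hat\alpha_k-\alpha_k^0\|+\max_i\|\hat\beta_i-\beta_i^0\|\le C\left\{\lambda^{1/2}+(\rho^2/\lambda)^{1/K_0}\right\}.
$$
*In particular, $\epsilon_{NT}=o_P(1)$.*

REMARK 1. This labeling is used from now on. The bound is crude, but it is uniform in $i$, and the classification proof needs only that it be small.

### 2.3 Classification Consistency

**Definition 1.** A classification rule is *uniformly consistent* if, w.p.a.1, its $k$th estimated group equals $G_k^0$ for every $k$.

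SSP's two error events are that the estimated group omits a member of $G_k^0$ and that it admits a nonmember. Because $K_0$ is fixed, Definition 1 is equivalent to the two parts of their Theorem 2.2 together.

The oracle estimator, which pools the members of the true group, is
$$
\bar\alpha_k=\alpha_k^0+\Big(\sum_{i\in G_k^0}H_i\Big)^{-1}\sum_{i\in G_k^0}s_i. \tag{2.3}
$$
For $i\in G_k^0$, let $r_i$ be the gradient of the individual's mean squared residual at $\bar\alpha_k$. Then
$$
r_i=2\{H_i(\bar\alpha_k-\alpha_k^0)-s_i\}\qquad\text{and}\qquad\sum_{i\in G_k^0}r_i=0. \tag{2.4}
$$
Put $\bar w_k=\prod_{l\ne k}\|\bar\alpha_k-\bar\alpha_l\|$ and define the event
$$
S_{NT}=\{\|r_i\|\le\lambda\bar w_{g(i)}\text{ for all }i\}. \tag{2.5}
$$
This event involves only least squares quantities, not the C-Lasso.

**Theorem 2.2** *Let Assumptions A1–A2 hold.*

(i) *W.p.a.1, $\hat G_k\subseteq\hat G_k^*=G_k^0$ for all $k$. Hence the nearest-center rule is uniformly consistent.*

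(ii) *If $\max_i\|r_i\|=o_P(\lambda)$, then w.p.a.1*
$$
\hat G_k=G_k^0\quad\text{and}\quad\hat\alpha_k=\bar\alpha_k\qquad\text{for all }k. \tag{2.6}
$$

(iii) *More precisely, on an event whose probability tends to one, the following are equivalent:* (a) *$\hat G_k=G_k^0$ for all $k$;* (b) *statement (2.6) holds;* (c) *$S_{NT}$ occurs. Hence the equality rule is uniformly consistent if and only if $P(S_{NT})\to1$.*

REMARK 2. The scores sum to zero within a group, so moving a whole group together gains nothing to first order. An individual can gain only by leaving its center. It then gains at most $\|r_i\|$ per unit of distance and pays about $\lambda\bar w_{g(i)}$. Parts (i) and (ii) are the short proof of the main result, and part (iii) locates the exact boundary.

The next condition is a convenient sufficient one.

ASSUMPTION A2\*. *$\rho=o_P(\lambda)$ and $\max_i\|H_i\|=O_P(1)$.*

**Corollary 2.3** *Under Assumptions A1 and A2\*, $P(S_{NT})\to1$ and (2.6) holds w.p.a.1. In particular, $\#\hat G_k=N_k$ w.p.a.1.*

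REMARK 3. The first half of A2\* is A2 with $\lambda^2$ in place of $\lambda$. Suppose SSP's A2(ii) holds for all $\lambda=T^{-a}$ with $a\in[1/4,1)$, the range they propose. Then that half of A2\* holds for all $\lambda=T^{-a}$ with $a\in(0,1/2)$.

### 2.4 The Oracle Property and Post-Lasso

For a set $G$ of individuals, let $\hat\alpha_G$ be the pooled within-group estimator computed on $G$. The following condition is contained in SSP's A3, where $\mathbb B_{kNT}$ is a nonrandom bias term.

ASSUMPTION A3. *For each $k$, $\bar\Phi_k\equiv N_k^{-1}\sum_{i\in G_k^0}H_i\xrightarrow{P}\Phi_k>0$ and $\sqrt{T/N_k}\sum_{i\in G_k^0}s_i-\mathbb B_{kNT}\xrightarrow{D}\mathcal N(0,\Psi_k)$.*

**Theorem 2.4** *Under Assumptions A1–A3,*
$$
\sqrt{N_kT}(\check\alpha_k-\alpha_k^0)-\bar\Phi_k^{-1}\mathbb B_{kNT}\xrightarrow{D}\mathcal N(0,\Phi_k^{-1}\Psi_k\Phi_k^{-1}) \tag{2.7}
$$
*for $\check\alpha_k=\hat\alpha_{\hat G_k^*}$. If also $P(S_{NT})\to1$, as under A2\*, then (2.7) holds for $\check\alpha_k=\hat\alpha_k$ and for $\check\alpha_k=\hat\alpha_{\hat G_k}$.*

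REMARK 4. Thus the conclusions of SSP's Theorems 2.4 and 2.5 hold whenever the conclusion of their Theorem 2.2 does. In that case all these estimators equal $\bar\alpha_k$ w.p.a.1.

### 2.5 The Range of the Tuning Parameter

SSP's assumptions do not imply $P(S_{NT})\to1$. Consider the design
$$
p=1,\quad K_0=2,\quad(\alpha_1^0,\alpha_2^0)=(0,1),\quad x_{it}=(-1)^t,\quad u_{it}\ \text{IID}\ \mathcal N(0,1), \tag{2.8}
$$
with $\mathcal B_i=[-2,2]$, $N_1=N_2$ odd, $T$ even, and $N\le T$.

**Proposition 2.5** *In design (2.8), let $\lambda=T^{-a}$ with $a\in[1/2,1)$. Then SSP's Assumptions A1–A3 all hold, and the limit in (2.7) is $\mathcal N(0,1)$ with no bias term. Nevertheless:*

(i) $P(\hat G_1=G_1^0)\to0$.

(ii) *If $a=3/4$ and $T=N^{16}$, then both $\sqrt{N_1T}\,\hat\alpha_1$ and $\sqrt{N_1T}\,\hat\alpha_{\hat G_1}$ converge in distribution to $\mathcal N(0,\pi/2)$.*

REMARK 5. SSP's Theorems 2.2(i), 2.4, and 2.5 therefore fail as printed. The slip is in the paragraph after their (A.8). There the term $\sqrt T\lambda_1\hat c_{ki}$ in the lower bound for $(\hat\beta_i-\hat\alpha_k)'\hat B_{i2}$ lacks a factor $\|\hat\beta_i-\hat\alpha_k\|$, which produces a threshold of order $\sqrt\lambda$ instead of $\lambda$. As I recall it, the journal version already requires $T\lambda^2$ to diverge faster than a power of $\ln T$. That would exclude this example, and I claim no credit for the corrected rate.

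## 3 Penalized GMM Estimation

Let $z_{it}$ be instruments for the first-differenced model, and let $W_{iNT}$ be symmetric weight matrices. SSP's PGMM estimator replaces the mean squared residual of individual $i$ in (2.2) by $m_i(\beta_i)'W_{iNT}m_i(\beta_i)$, where
$$
m_i(b)=\frac1T\sum_{t=1}^Tz_{it}(\Delta y_{it}-b'\Delta x_{it}).
$$
With $D_i=T^{-1}\sum_tz_{it}\Delta x_{it}'$, redefine
$$
H_i=D_i'W_{iNT}D_i,\qquad s_i=D_i'W_{iNT}m_i(\beta_i^0). \tag{3.1}
$$
Define $\rho$, $\bar\alpha_k$, $r_i$, and $S_{NT}$ from these quantities by the earlier formulas.

**Theorem 3.1** *With every assumption read in terms of (3.1), Theorems 2.1 and 2.2 and Corollary 2.3 hold for PGMM. If A1–A3 hold in this sense and $P(S_{NT})\to1$, then the PGMM centers satisfy (2.7).*

REMARK 6. SSP's B1–B2 imply A1–A2 for (3.1) provided that the convergence in their B1(iii) is uniform in $i$ and $\max_i\|D_i'W_{iNT}\|=O_P(1)$. Here $\bar\alpha_k$ minimizes the sum of the individual GMM criteria over $G_k^0$. It generally differs from GMM based on pooled moments, which accounts for SSP's finding that PGMM need not match that oracle.

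## 4 Conclusion

In a linear panel satisfying A1–A2, two comparisons place every C-Lasso coefficient near its target, which settles nearest-center classification. A third shows that C-Lasso is exactly the oracle estimator once the penalty dominates the individual scores. The results concern global minimizers with $K_0$ known. Nonlinear likelihoods, selection of $K_0$, and convergence of numerical algorithms are not addressed.

## APPENDIX

## A Proof of the Results in Section 2

Let $\delta=\min_{k\ne l}\|\alpha_k^0-\alpha_l^0\|$. Fix a sufficiently small constant $\eta\in(0,1)$ and take $(N,T)$ large enough that $\lambda\le\eta$ and $\min_kN_k\ge\tau N$. Work on the event
$$
\min_i\mu_{\min}(H_i)\ge c,\qquad\rho\le\eta\sqrt\lambda,
$$
whose probability tends to one. The constants $C$ do not depend on $\eta$.

Let $b_i=\beta_i^0+H_i^{-1}s_i$ be the individual least squares estimate. Up to an additive constant, $N$ times the criterion (2.2) is $\sum_if_i(\beta_i,\boldsymbol\alpha)$, where
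$$
f_i(b,\boldsymbol\alpha)=L_i(b)+\lambda\prod_k\|b-\alpha_k\|,\qquad L_i(b)=(b-b_i)'H_i(b-b_i).
$$
Both terms of $f_i$ are nonnegative. A minimizer exists because each $L_i$ is coercive and projecting the centers onto the convex hull of the $\beta_i$ cannot raise the penalty. The eigenvalue bound gives
$$
L_i(\beta_i^0)\le\rho^2/c,\qquad\|b-\beta_i^0\|\le\sqrt{L_i(b)/c}+\rho/c. \tag{A.1}
$$

**Proof of Theorem 2.1.** *First comparison: the true parameter.* The penalty vanishes at the truth, so
$$
\sum_if_i(\hat\beta_i,\hat{\boldsymbol\alpha})\le N\rho^2/c.
$$
Each group $G_k^0$ therefore has a member $i$ with $f_i(\hat\beta_i,\hat{\boldsymbol\alpha})\le\rho^2/(c\tau)$. For this member, (A.1) gives $\|\hat\beta_i-\alpha_k^0\|\le C\rho$, and the smallest factor in its penalty is at most $C(\rho^2/\lambda)^{1/K_0}$. So every $\alpha_k^0$ has an estimated center within distance $C\{\rho+(\rho^2/\lambda)^{1/K_0}\}$.

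For small $\eta$ this distance is below $\delta/2$, so different true centers are matched to different estimated centers. There are $K_0$ of each, and the matching defines the labels.

*Second comparison: reset one slope.* The estimated centers are now bounded. Replacing $\hat\beta_i$ alone by $\beta_i^0$ shows that, for every $i$,
$$
L_i(\hat\beta_i)\le f_i(\hat\beta_i,\hat{\boldsymbol\alpha})\le f_i(\beta_i^0,\hat{\boldsymbol\alpha})\le\rho^2/c+C\lambda.
$$
Since $\rho\le\sqrt\lambda$, (A.1) gives $\max_i\|\hat\beta_i-\beta_i^0\|\le C\sqrt\lambda$, and the stated bound follows. ■

**Proof of Theorem 2.2.** (i) For small $\eta$ we have $\epsilon_{NT}<\delta/2$. Hence, for all $i$ and all $l\ne g(i)$,
$$
\|\hat\beta_i-\hat\alpha_{g(i)}\|<\delta/2<\|\hat\beta_i-\hat\alpha_l\|,
$$
which proves (i).

(ii) *Third comparison: the oracle.* By (2.3), $\|\bar\alpha_k-\alpha_k^0\|\le\rho/c$. The point with slopes $\bar\alpha_{g(i)}$ and centers $\bar\alpha_k$ is thus feasible, and its penalty is zero. Put
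$$
d_i=\hat\beta_i-\bar\alpha_{g(i)},\qquad e_i=\hat\beta_i-\hat\alpha_{g(i)},\qquad w_i=\prod_{l\ne g(i)}\|\hat\beta_i-\hat\alpha_l\|\ge(\delta/2)^{K_0-1}.
$$
Expanding the quadratic $L_i$ about $\bar\alpha_{g(i)}$ and using minimality gives
$$
0\ge\sum_i\{d_i'H_id_i+r_i'd_i+\lambda w_i\|e_i\|\}.
$$
Within each group, $d_i-e_i$ is constant and the $r_i$ sum to zero. So $\sum_ir_i'd_i=\sum_ir_i'e_i$, and
$$
0\ \ge\ \sum_i\Big\{c\|d_i\|^2+(\lambda w_i-\|r_i\|)\,\|e_i\|\Big\}. \tag{A.2}
$$
If $\max_i\|r_i\|=o_P(\lambda)$, then w.p.a.1 every coefficient $\lambda w_i-\|r_i\|$ is positive. Then $d_i=e_i=0$ for all $i$. In view of (i), this is equivalent to (2.6).

(iii) Statement (b) includes (a). If (a) holds, all $e_i$ vanish and (A.2) forces all $d_i$ to vanish, which is (b).

Suppose (b) holds and let $i\in G_k^0$. For small $h>0$ the slope $\bar\alpha_k-hr_i$ is feasible. So, with the sample fixed and $h\downarrow0$,
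$$
0\le f_i(\bar\alpha_k-hr_i,\bar{\boldsymbol\alpha})-f_i(\bar\alpha_k,\bar{\boldsymbol\alpha})=h\|r_i\|(\lambda\bar w_k-\|r_i\|)+o(h).
$$
This gives (c).

Finally, suppose (c) holds and put $v=\max_k\|\hat\alpha_k-\bar\alpha_k\|$. Replacing $\hat{\boldsymbol\alpha}$ by $\bar{\boldsymbol\alpha}$, with $\hat{\boldsymbol\beta}$ fixed, cannot lower the penalty. Therefore
$$
(\delta/2)^{K_0-1}\sum_i\|e_i\|\le\sum_i\prod_k\|\hat\beta_i-\bar\alpha_k\|\le C\sum_i\|d_i\|.
$$
For $i\in G_k^0$ we have $\hat\alpha_k-\bar\alpha_k=d_i-e_i$. Summing norms over a group that attains $v$ gives $\tau Nv\le C\sum_i\|d_i\|$. By the Cauchy–Schwarz inequality, $Nv^2\le C\sum_i\|d_i\|^2$.

Corresponding factors of $w_i$ and $\bar w_{g(i)}$ are bounded and differ by at most $\|d_i\|+v$. Also $\|e_i\|\le\|d_i\|+v$. Hence (A.2) and (c) yield
$$
c\sum_i\|d_i\|^2\le\lambda\sum_i(\bar w_{g(i)}-w_i)\|e_i\|\le C\lambda\sum_i(\|d_i\|+v)^2\le C\lambda\sum_i\|d_i\|^2.
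$$
For small $\eta$ we have $C\lambda<c$. So all $d_i$ vanish, and then so do $v$ and all $e_i$. This is (b). ■

**Proof of Corollary 2.3.** Since $\lambda\to0$, A2\* implies A2. By (2.4),
$$
\max_i\|r_i\|\le2\rho\Big(1+\max_i\|H_i\|/c\Big)=o_P(\lambda).
$$
Apply parts (ii) and (iii) of Theorem 2.2. ■

**Proof of Theorem 2.4.** By Theorem 2.2, each estimator equals $\bar\alpha_k$ w.p.a.1 under the conditions stated for it. For $\check\alpha_k=\bar\alpha_k$, the left side of (2.7) is
$$
\bar\Phi_k^{-1}\Big\{\sqrt{T/N_k}\sum_{i\in G_k^0}s_i-\mathbb B_{kNT}\Big\}.
$$
Assumption A3 and Slutsky's theorem finish the proof. ■

**Proof of Proposition 2.5.** In this design $H_i=1$, and the variables $\sqrt Ts_i$ are IID standard normal. This gives SSP's A1, and their A3 with $\Phi_k=\Psi_k=1$ and $\mathbb B_{kNT}=0$. Their A2 holds because $T\lambda\to\infty$, $T\lambda^4\to0$, and, for every $\kappa>0$,
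$$
N\,P(|s_i|\ge\kappa\sqrt\lambda)\le2T\exp(-\kappa^2T^{1-a}/2)\to0.
$$

W.p.a.1 every $b_i$ is feasible. The inequality $f_i(\hat\beta_i,\hat{\boldsymbol\alpha})\le f_i(b_i,\hat{\boldsymbol\alpha})$ then gives
$$
(\hat\beta_i-b_i)^2\le\lambda\,|\hat\beta_i-b_i|\,|\hat\beta_i+b_i-\hat\alpha_1-\hat\alpha_2|.
$$
By Theorem 2.1, the last factor tends to one in probability, uniformly in $i$. Thus
$$
\max_i|\hat\beta_i-b_i|\le2\lambda\qquad\text{w.p.a.1.} \tag{A.3}
$$

(i) For $i\in G_1^0$ we have $b_i=s_i$. If $\hat G_1=G_1^0$ and (A.3) holds, then $N_1$ independent standard normal variables have range at most $4\sqrt T\lambda\le4$. The probability of this tends to zero.

(ii) Since $\rho^2\le\sum_is_i^2=O_P(N/T)$, Theorem 2.1 gives
$$
\epsilon_{NT}=O_P(T^{-3/8}+N^{1/2}T^{-1/8})=O_P(N^{-3/2}).
$$
With the other estimates fixed, $\hat\alpha_1$ minimizes $\phi(z)=\sum_i|\hat\beta_i-\hat\alpha_2|\,|\hat\beta_i-z|$. Let $\phi_0(z)=\sum_{i\in G_1^0}|\hat\beta_i-z|$. Each weight $|\hat\beta_i-\hat\alpha_2|$ is within $\epsilon_{NT}$ of the indicator of $G_1^0$. So $\phi-\phi_0$ has Lipschitz constant at most $N\epsilon_{NT}$, which is below one w.p.a.1.

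Let $M$ be the median of $\{\hat\beta_i:i\in G_1^0\}$. Since $N_1$ is odd, pairing opposite order statistics gives $\phi_0(z)\ge\phi_0(M)+|z-M|$. Hence $\hat\alpha_1=M$ w.p.a.1, and in particular $\hat G_1$ is nonempty.

By (A.3), $\hat\alpha_1$ is within $2\lambda$ of the median of $\{s_i:i\in G_1^0\}$. The estimator $\hat\alpha_{\hat G_1}$ is the average of $b_i$ over $\hat G_1$, so it is within $2\lambda$ of $\hat\alpha_1$. Both errors are negligible because $\sqrt{N_1T}\lambda\to0$. Finally, $\sqrt n$ times the median of $n$ IID standard normal variables converges in distribution to $\mathcal N(0,\pi/2)$ (van der Vaart, 1998, Chapter 21). ■

## B Proof of the Results in Section 3

**Proof of Theorem 3.1.** We have $m_i(b)=m_i(\beta_i^0)-D_i(b-\beta_i^0)$. Completing the square shows that $m_i(b)'W_{iNT}m_i(b)$ differs from $L_i(b)$, formed from (3.1), by a term free of $b$. The proofs of Theorems 2.1 and 2.2, of Corollary 2.3, and of (2.7) for the estimated centers use the data only through $H_i$ and $s_i$. They therefore apply as written. ■

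## REFERENCES

BONHOMME, S., AND E. MANRESA (2015): "Grouped Patterns of Heterogeneity in Panel Data," *Econometrica* 83, 1147–1184.

DUAN, Y., AND K. WANG (2023): "Adaptive and Robust Multi-Task Learning," *Annals of Statistics* 51, 2015–2039. arXiv:2202.05250.

KE, Z. T., J. FAN, AND Y. WU (2015): "Homogeneity Pursuit," *Journal of the American Statistical Association* 110, 175–194.

LIN, Z., Z. SHI, AND Y. ZHENG (2026): "Social Interactions Models with Latent Structures," arXiv:2602.06435.

MA, S., AND J. HUANG (2017): "A Concave Pairwise Fusion Approach to Subgroup Analysis," *Journal of the American Statistical Association* 112, 410–423.

POLLARD, D. (1981): "Strong Consistency of K-Means Clustering," *Annals of Statistics* 9, 135–140.

SU, L., AND G. JU (2018): "Identifying Latent Grouped Patterns in Panel Data Models with Interactive Fixed Effects," *Journal of Econometrics* 206, 554–573.

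SU, L., Z. SHI, AND P. C. B. PHILLIPS (2014): "Identifying Latent Structures in Panel Data," *Working paper*, version of May 27, 2014.

SU, L., Z. SHI, AND P. C. B. PHILLIPS (2016): "Identifying Latent Structures in Panel Data," *Econometrica* 84, 2215–2264.

TENG, J.-C., S.-H. FAN, C.-T. CHIANG, AND A. LIM (2026): "Optimal Classification with Latent Clusters," arXiv:2612.18665.

VAN DER VAART, A. W. (1998): *Asymptotic Statistics.* Cambridge University Press, Cambridge.

ZANGWILL, W. I. (1967): "Non-Linear Programming via Penalty Functions," *Management Science* 13, 344–358.
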